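# Monotone Bandit Learning with a Switching Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multi-armed bandit (MAB) problem from pay-per-click advertising with two requirements. (i) Arms belong to bidders, so the policy must be *monotone*: raising a bid may never cost the bidder an impression. (ii) Clicks are adversarial, and the policy competes with the best sequence of arms having at most $S$ constant pieces. Existing monotone policies compete with one fixed arm, and restarting them gives switching regret $\tilde O((Sk)^{1/3}T^{2/3})$ for $k$ arms and $T$ rounds. We give an efficient policy that, given $S$, has switching regret $O(\sqrt{SkT}\log^2T)$ with high probability. This is optimal up to the logarithmic factor even without monotonicity. The policy is monotone in every round, for every click realization and every random seed, and it yields a truthful auction with the same regret. The construction loosely resembles the clock embedding and the dominance argument that Zhou, Liu, Dong and Deng (2021) used for self-reinforcing user preferences.

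## 1. Introduction

An advertising platform repeatedly chooses one ad to show and observes only whether that ad is clicked. Each advertiser privately values a click and submits a bid. Truthful bidding can be sustained only if higher bids never bring fewer clicks (Myerson, 1981; Archer and Tardos, 2001). Conversely, every such monotone learning rule can be turned into a truthful auction at almost no loss (Babaioff, Kleinberg and Slivkins, 2015). Slivkins (2011) therefore posed the open problem of determining which MAB guarantees survive under monotonicity. Against a fixed arm, the answer is now known for stochastic and adversarial clicks, up to logarithmic factors.

A fixed arm is a weak benchmark when ads go in and out of fashion. The standard remedy is *switching regret*, for which Exp3.S achieves $\tilde O(\sqrt{SkT})$ (Auer et al., 2002). To our knowledge, no monotone policy was known to match this rate. Three questions arise.

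(a) A tracking policy must forget, and what it forgets depends on the bids. Can it forget without penalizing a higher bid?

(b) A higher bid changes how often the other arms are sampled, and hence their estimates. Can this interaction be removed?

(c) When can the policy stop paying to explore an arm that may later recover?

Our language of clocks and dominance follows the analysis of Zhou et al. (2021). They replace an interacting reward process by a race among independent clocks, one per arm. They then show that once an arm dominates, the race is essentially decided and costly intervention can stop. These two steps have loose analogues in our design. Our contributions are as follows.

- We define a race whose clock readings do not depend on the bids, and which forgets only along dyadic windows. It is monotone for every seed (Lemma 1). This answers (a) and (b).
- We show that a dominated contestant can never affect the race again (Lemma 2). Its clock need not be read, so the race can be run *exactly* from bandit feedback (Theorem 4). This answers (c).
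- We bound the regret on all time intervals simultaneously, which gives $O(\sqrt{SkT}\log^2T)$ switching regret (Theorem 3) and a truthful auction (Corollary 5).

## 2. Related Work

Truthful MAB mechanisms were introduced by Babaioff, Sharma and Slivkins (2014) and by Devanur and Kakade (2009). The former obtain regret $O((k\log k)^{1/3}T^{2/3})$ for adversarial clicks. Babaioff et al. (2015) give a monotone rule, NewCB, with square-root regret for stationary stochastic clicks. We borrow its idea of collecting an arm's statistics only in rounds designated independently of the bids.

The closest result is arXiv:2612.32604 (2026), an ex-post monotone rule with regret $O(\sqrt{kT\log 2k})$ against the best fixed arm. For $S=1$ that bound is sharper than ours by logarithmic factors. Our advance is the switching benchmark, for which a fixed-arm guarantee combined with restarts gives only $T^{2/3}$.

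Without incentives, switching regret goes back to Fixed Share (Herbster and Warmuth, 1998) and Exp3.S. Aggregation over dyadic partitions is also known, and our value recursion is a max-plus form of partition tree weighting (Veness et al., 2013). Exploring at several time scales appears in Auer, Gajane and Ortner (2019) and Wei and Luo (2021). The drift in our scores is a second-order correction of the kind used by Cesa-Bianchi, Mansour and Stoltz (2007). These works do not consider monotonicity in bids.

Exponential embeddings of urns are due to Athreya and Karlin (1968) and to Rubin (see Davis, 1990). Zhou et al. (2021) use them to analyze incentivized bandits, in a model without bids or adversarial rewards. Our construction loosely resembles their method but uses none of their theorems.

## 3. System Model and Problem Statement

There are $k\ge2$ arms and $T\ge k$ rounds.

**1) Click and Bid Modeling:** Arm $j$ submits a bid $b_j\in[0,1]$ before the first round. In round $t$ the agent shows an arm $a_t$ and observes only $\rho_{a_t}(t)$, where $\rho(t)\in[0,1]^k$ is the click vector. The reward of arm $j$ is $r_j(t)=b_j\rho_j(t)$. We call $(\rho(t))_{t\le T}$ the *click table* and write $G_j(s,t)=\sum_{u=s+1}^t\rho_j(u)$. For the regret bounds, $\rho(t)$ may depend on the past, but not on the agent's randomness in round $t$ or later.

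**2) Incentive Modeling:** The *seed* is the collection of all the agent's random variables.

**Definition 1 (Pointwise monotonicity).** A policy is pointwise monotone if the following holds for every click table, seed, bid vector and round $t$. If $a_t=i$, then $a_t=i$ also after $b_i$ is increased with everything else fixed.

This is the notion of Babaioff et al. (2014), required for every seed. It implies ex-post monotonicity, which asks only that expected total clicks be monotone for each table.

**3) Regret Modeling:** Let $\Sigma_S$ be the set of arm sequences $\sigma$ with at most $S$ constant pieces. The switching regret is
$$R_T(S)=\max_{\sigma\in\Sigma_S}\sum_{t=1}^T\big(r_{\sigma_t}(t)-r_{a_t}(t)\big).$$
We assume $S\le T/k$, since otherwise $\sqrt{SkT}>T$. Every policy has worst-case expected switching regret $\Omega(\sqrt{SkT})$. This follows by applying the $\Omega(\sqrt{kn})$ bound of Auer et al. (2002) to $S$ independent blocks of $n=\lfloor T/S\rfloor$ rounds, with all bids equal to one.

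## 4. Policy Designs and Performance Analysis

### 4.1 The Basic Idea

We first build a process in which every arm accumulates evidence on its own clocks, whether or not it is shown. The arms interact only through a race. We then show that the evidence a bandit policy would miss is never needed.

**Parameters.** Fix a time scale $H\in[k,T]$, and let $L\ge0$ be the least integer with $k4^L\ge H$. Put
$$\lambda=\lceil24\ln T\rceil,\quad \Lambda=L+1,\quad d=\lambda k2^L,\quad B=2^Ld,\quad \eta=\lambda/d,\quad q_\ell=2^{\ell-L}/k .$$
These satisfy
$$d\le2\lambda\sqrt{kH},\quad B\ge\lambda H,\quad \Lambda\le\min\{\lambda,T\},\quad \eta/q_\ell=2^{-\ell},\quad \eta B=d/k. \tag{1}$$

**Windows.** A *window* of level $\ell\in\{0,\dots,L\}$ is an interval $I=(s_I,e_I]=(n2^\ell d,(n+1)2^\ell d]$ with $n$ a nonnegative integer. For $\ell\ge1$ its two halves are $I^-$ and $I^+$. Windows of level $L$ are *epochs*. Multiples of $d$ are *grid times*. Let $I_\ell(t)$ be the level-$\ell$ window containing round $t$. We set $\rho(t)=0$ for $t>T$.

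For a grid time $s\in[s_I,e_I]$, let $\mathcal B(I,s)$ be the set of maximal windows contained in $(s_I,s]$. They partition $(s_I,s]$, and there are at most $L$ of them if $s<e_I$.

**Clocks.** Let $\pi_0=2^{-L}$ and $\pi_\ell=2^{\ell-1-L}$ for $\ell\ge1$. Give each pair $(j,\ell)$ an independent Poisson clock of rate $\pi_\ell/k$. Merge the rings in order, and let $(D_t,N_t)$ be the pair that produces the $t$-th ring. These pairs are i.i.d., and $\mathbb P(D_t=j,N_t\le\ell)=q_\ell$. For a window $I$ of level $\ell$, the *reading* of arm $j$ is
$$X_j(I,t)=\sum_{u\in I,\,u\le t}x_u(j,\ell),\qquad x_u(j,\ell)=\frac{\rho_j(u)\mathbf 1\{D_u=j,\ N_u\le\ell\}}{q_\ell}.$$

We clip the readings so that different levels agree. Write $\mathrm{clip}(x;u,v)=\min\{\max\{x,u\},v\}$. At level 0, set $Y_j(I,t)=0$. At higher levels, with $\hat Y=Y_j(I^-,t)+Y_j(I^+,t)$, set
$$Y_j(I,t)=\mathrm{clip}\big(X_j(I,t)-d;\ \hat Y,\ \hat Y+4d\big). \tag{2}$$
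At every level, set
$$U_j(I,t)=\mathrm{clip}\big(X_j(I,t)+d;\ Y_j(I,t),\ Y_j(I,t)+4d\big).$$
Write $Y_j(I)=Y_j(I,e_I)$. For a fixed table and seed, **none of $X,Y,U$ depends on the bids.**

**Values and scores.** Set $V(I)=0$ at level 0, and otherwise
$$V(I)=\max\Big\{\max_jb_jY_j(I),\ \ V(I^-)+V(I^+)-3d\Big\}. \tag{3}$$
Thus $V(I)$ estimates the best reward on $I$ when each dyadic split costs $3d$. For a grid time $s$, take the epoch $E$ with $s_E\le s<e_E$ and put
$$Q(s)=\sum_{J\in\mathcal B(E,s)}\big(V(J)-3d\big).$$

The *candidates* in round $t$ are the $k\Lambda$ pairs $(j,I_\ell(t))$. A candidate $(j,I)$ of level $\ell$ has *score*
$$y_t(j,I)=Q(s_I)+b_jU_j(I,t-1)-2^{-\ell}(t-1-s_I). \tag{4}$$
Its *deficit* at a grid time $s\in[s_I,e_I]$ is
$$\Delta_j(I,s)=\sum_{J\in\mathcal B(I,s)}\big(V(J)-b_jY_j(J)\big).$$
Every term of this sum is nonnegative.

**Definition 2 (Dominance).** Candidate $(j,I)$ is *dominated* in round $t\in I$ if $\Delta_j(I,s)>14d\Lambda$ for some grid time $s\in[s_I,t)$. Otherwise it is *live*.

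Level-0 candidates are always live. Let $s(t)$ denote the start of $I_0(t)$. The design rests on two deterministic facts.

**Lemma 1 (Order).** *Fix the table, the seed and all bids except $b_i$. As $b_i$ increases:*

*(i) every deficit of arm $i$ is nonincreasing, and every deficit of any other arm is nondecreasing;*

*(ii) $y_t(j,I)-Q(s(t))$ is nondecreasing for $j=i$ and nonincreasing for $j\ne i$.*

**Lemma 2 (Dominance).** *Let $t\in I$.*

*(i) If $(j,I)$ is live in round $t$, so is $(j,I')$ for every window $I'\subseteq I$ containing $t$.*

*(ii) If $(j,I)$ is dominated in round $t$, then $y_t(j,I)<y_t(j,I_0(t))-2d$ and $b_jY_j(I)<V(I)$.*

*Proof Sketch of Lemmas 1 and 2.* Clipping makes $Y$ superadditive, so $V(I)$ grows in $b_i$ no faster than $b_iY_i(I)$. This orders the deficits, and hence the scores. Clipping also makes $Y$ nearly additive, so a deficit can never shrink by more than $7dL$. Full proofs of all results are in the supplementary material.

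**Remark 1.** An arm may recover after its candidate is dominated. The recovery is then credited to a younger candidate of the same arm, whose score is higher. Forgetting is therefore what makes it safe to stop exploring.

### 4.2 The Embedded Race Policy

Our first policy is an ideal one. It may use all readings, including those from rounds in which the arm was not shown.

> **Policy 1: Embedded Race.** In round $t$:
>
> **1) Exploration:** If $(D_t,I_{N_t}(t))$ is live, show $D_t$.
>
> **2) Race:** Otherwise show the arm of the candidate $c$ with the smallest ring time $\bar E_{t,c}\,e^{-\eta y_t(c)}$. Here $\bar E_{t,c}=\mathrm{clip}(E_{t,c};e^{-\lambda},e^{\lambda})$, and the $E_{t,c}$ are independent standard exponentials. Ties are broken in a fixed order.

Without clipping, the race selects candidates with probabilities proportional to $e^{\eta y_t(c)}$. This is a multinomial logit preference with exponential feedback.

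**Theorem 3 (Embedded Race).** *Policy 1 is pointwise monotone. For every bid vector, with probability at least $1-1/T$, all arms $i$ and all $0\le s<t\le T$ satisfy*
$$\sum_{u=s+1}^t\big(r_i(u)-r_{a_u}(u)\big)\le94\,\lambda\Lambda\sqrt{kH}\,\Big(2+\frac{t-s}{H}\Big).$$
*In particular, with $H=T/S$, on the same event,*
$$R_T(S)\le282\,\lambda\Lambda\sqrt{SkT}=O\big(\sqrt{SkT}\log^2T\big).$$

*Proof Sketch of Theorem 3.* Monotonicity follows from Lemma 1. For regret, the increments of $Q$ nearly dominate those of every arm. The race nearly earns these increments, and so does any arm while it is live. Each window thus costs $O(d\Lambda)$, weighted by the probability that its clock rings.

### 4.3 The Lazy Race Policy

Our second policy uses bandit feedback only.

> **Policy 2: Lazy Race.** In round $t$:
>
> **1) Exploration:** If $(D_t,I_{N_t}(t))$ is live, show $D_t$ and record its click.
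>
> **2) Race:** Otherwise run the race of Policy 1 among the live candidates.
>
> **3) Update:** Update $X,Y,U$ for the live candidates. For each window $I$ ending at $t$, from level 0 upward, compute $V(I)$. In (3), restrict the inner maximum to arms $j$ with $(j,I)$ live in round $t$, and drop it if there are none. If $t$ is a grid time, update $Q$ and discard the candidates that become dominated.

**Theorem 4 (Lazy Race).** *For every table, seed and bid vector, Policy 2 uses only observed clicks and shows the same arm as Policy 1 in every round. It therefore has all the guarantees of Theorem 3.*

*Proof Sketch of Theorem 4.* By Lemma 2(i), every reading of a live candidate is observed. By Lemma 2(ii), dominated candidates neither win the race nor attain the maximum in (3).

Each round takes $O(k\Lambda^2)$ arithmetic operations. The payment scheme of Babaioff et al. (2015) now gives an auction.

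**Corollary 5 (Truthful auction).** *There is a pay-per-click mechanism with the following properties.*

*(i) For every click table and all bids of the others, bidding one's value maximizes expected utility, where the expectation is over the mechanism's randomness only.*

*(ii) A truthful bidder never has negative utility.*

*(iii) Under truthful bidding, $\mathbb E[R_T(S)]\le282\lambda\Lambda\sqrt{SkT}+2$.*

**Remark 2.** Monotonicity holds round by round and charges are per click. The mechanism therefore stays truthful if a bidder discounts the future or leaves at a fixed time. Like the scheme it uses, it pays rare but large rebates.

## 5. Comparisons with Baselines

The comparisons here are analytical; we report no simulations.

**Restarting.** Restart the rule of arXiv:2612.32604 every $n$ rounds. This preserves ex-post monotonicity. Each block containing a switch can cost $n$, so the resulting bound is $O(T\sqrt{k\log(2k)/n}+Sn)$. The best $n$ gives the first row below.

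| Policy | Monotonicity | Switching regret |
|---|---|---|
| Restarted fixed-arm rule | ex-post | $O((Sk\log2k)^{1/3}T^{2/3})$ |
| Exp3.S | no guarantee | $O(\sqrt{SkT\log(kT)})$ |
| Lazy Race | pointwise, every seed | $O(\sqrt{SkT}\log^2T)$ |
| Any policy | not required | $\Omega(\sqrt{SkT})$ |

**Fixed Share.** Ordinary forgetting can violate Definition 1 even with full information. Consider the hard-max form of Fixed Share. Scores start at zero and accumulate rewards, and after each round every score is raised to at least the maximum minus 4.

Let $b_2=b_3=1$. Let the set of clicked arms be $\{1\}$ for 4 rounds, $\{1,3\}$ for 16, $\{2,3\}$ for 8, $\{1,2\}$ for 2, and $\{1\}$ for 3. With $b_1=0.9$ the final scores are $(24.5,24,24)$, so arm 1 leads. With $b_1=1$ they are $(25,26,24)$, so arm 2 leads.

The higher bid lifted arm 2's floor early on, and arm 1's own advantage was later forgotten. Our offsets $Q$ avoid this because they are *sums* over completed windows. Whatever a bid contributes to an older offset, it also contributes to every younger current one.

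## 6. Conclusion

Monotonicity costs at most a factor $O(\log^2T)$ in switching regret for adversarial bandits. The proof places each arm on bid-independent clocks and stops reading a clock once it is dominated. Two limitations remain: the policy is tuned with $S$, as Exp3.S is, and we do not know whether the logarithmic factor is necessary. We have not optimized the constants.

---

# Supplementary Material

## A. Proof of Lemma 1

We first record three facts that hold for every table and seed. Note that $Y_j(I,t)=0$ for $t\le s_I$, and $Y_j(I,t)=Y_j(I)$ for $t\ge e_I$.

**Fact 1.** *Let $I'\subseteq I$ be windows and let $s\in[s_{I'},e_{I'})$ be a grid time. Then $\mathcal B(I,s)$ is the disjoint union of $\mathcal B(I,s_{I'})$ and $\mathcal B(I',s)$.*

Any two windows are nested or disjoint. A window straddling $s_{I'}$ would therefore contain $I'$ and extend beyond $s$. This proves the fact. Taking the larger window to be the epoch gives
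$$Q(s)-Q(s_I)=\Delta_j(I,s)+b_j\sum_{J\in\mathcal B(I,s)}Y_j(J)-3d\,|\mathcal B(I,s)| \tag{5}$$
for every window $I$, arm $j$ and grid time $s\in[s_I,e_I)$.

**Fact 2.** *Let $s\in[s_E,e_E)$ be a grid time of epoch $E$. Then $Q(s)$ is the maximum of $\sum_J\big(b_{j_J}Y_{j_J}(J)-3d\big)$ over all partitions of $(s_E,s]$ into windows $J$ and all labels $j_J\in\{1,\dots,k\}$.*

By induction on (3), $V(I)-3d$ is the corresponding maximum over labelled partitions of $I$. Every partition of $(s_E,s]$ into windows refines $\mathcal B(E,s)$, and the fact follows.

**Fact 3.** *For $t\in I$,*
$$y_t(j,I)=Q(s(t))-\Delta_j(I,s(t))+b_jZ+C, \tag{6}$$
*where $Z\in[0,4d\Lambda]$ and $C\in[-d,3dL]$ do not depend on the bids.*

Let $I$ have level $\ell$ and write $s=s(t)$. We claim that
$$0\le Y_j(I,t-1)-\sum_{J\in\mathcal B(I,s)}Y_j(J)\le4d\ell .$$
This is trivial at level 0, and we proceed by induction.

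- If $t\in I^-$, then $Y_j(I^+,t-1)=0$ and $\mathcal B(I,s)=\mathcal B(I^-,s)$.
- If $t\in I^+$, then $Y_j(I^-,t-1)=Y_j(I^-)$ and $\mathcal B(I,s)=\{I^-\}\cup\mathcal B(I^+,s)$.

In both cases (2) adds an amount in $[0,4d]$, which proves the claim. Substituting (5) into (4) now gives (6) with
$$Z=U_j(I,t-1)-\sum_{J\in\mathcal B(I,s)}Y_j(J),\qquad C=3d|\mathcal B(I,s)|-2^{-\ell}(t-1-s_I).$$
The stated ranges follow from the claim, from $0\le U-Y\le4d$, and from $|I|=2^\ell d$.

**Proof of the lemma.** Let $\delta_j(I)=V(I)-b_jY_j(I)\ge0$. Since $Y\ge0$, induction on (3) shows that $V(I)$ is nondecreasing in $b_i$. Hence so is $\delta_j(I)$ for $j\ne i$.

For arm $i$, we have $\delta_i(I)=0$ at level 0. At higher levels, $\delta_i(I)$ is the maximum of $0$, the terms $b_jY_j(I)-b_iY_i(I)$ for $j\neq i$, and
$$\delta_i(I^-)+\delta_i(I^+)-b_i\big(Y_i(I)-Y_i(I^-)-Y_i(I^+)\big)-3d .$$
The bracket is nonnegative by (2). By induction, each of these terms is nonincreasing in $b_i$. Deficits are sums of the $\delta$'s, which proves (i). Part (ii) follows from (i) and (6), because $Z\ge0$. ∎

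## B. Proof of Lemma 2

**Part (i).** For a grid time $s\in[s_{I'},t)$, Fact 1 gives $\mathcal B(I',s)\subseteq\mathcal B(I,s)$. Hence $\Delta_j(I',s)\le\Delta_j(I,s)$.

**Part (ii).** By (2) and (3),
$$\delta_j(J)\ge\delta_j(J^-)+\delta_j(J^+)-7d .$$
Let $J$ have level $\ell$ and let $s\in[s_J,e_J]$ be a grid time. Apply this inequality repeatedly to the window that has $s$ in its interior, and discard the nonnegative terms to the right of $s$. At most $\ell$ splits occur, so $\delta_j(J)\ge\Delta_j(J,s)-7d\ell$.

Now take grid times $s\le s'$ in $[s_I,e_I]$. If $s$ is interior to no window of $\mathcal B(I,s')$, then $\mathcal B(I,s)\subseteq\mathcal B(I,s')$. Otherwise $s$ is interior to exactly one such window $J$. In that case $\mathcal B(I,s)$ consists of $\mathcal B(J,s)$ and the windows of $\mathcal B(I,s')$ to the left of $J$. In both cases,
$$\Delta_j(I,s')\ge\Delta_j(I,s)-7dL. \tag{7}$$

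Suppose $(j,I)$ is dominated in round $t$. Then $\Delta_j(I,s)>14d\Lambda$ for some grid time $s\le s(t)$.

Taking $s'=e_I$ in (7) gives $\delta_j(I)>0$, that is, $b_jY_j(I)<V(I)$. Taking $s'=s(t)$ and using (6) gives
$$y_t(j,I)<Q(s(t))-14d\Lambda+7dL+4d\Lambda+3dL=Q(s(t))-10d .$$
The level-0 candidate has deficit zero, so (6) gives $y_t(j,I_0(t))\ge Q(s(t))-d$. This proves (ii). ∎

## C. Proof of Theorem 3

### C.1 Monotonicity

Fix the table and seed, and raise $b_i$. By Lemma 1(i), live candidates of arm $i$ stay live, and dominated candidates of other arms stay dominated.

The race maximizes $y_t(c)-Q(s(t))-\eta^{-1}\ln\bar E_{t,c}$. By Lemma 1(ii), a winning candidate of arm $i$ still beats every candidate of every other arm, including under the fixed tie-breaking order. So if arm $i$ wins the race at the lower bid, it wins at the higher bid.

Suppose $a_t=i$ at the lower bid.

- If $i$ was shown for exploration, it still is.
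- Otherwise $i$ won the race, and it still does. If $D_t\ne i$, the candidate $(D_t,I_{N_t}(t))$ is still dominated, so the race decides. If $D_t=i$, both branches show $i$.

Thus $a_t=i$ at the higher bid.

### C.2 The good event

Let $\mathcal F_t$ be generated by the agent's randomness before round $t$ and by $\rho(1),\dots,\rho(t)$. Scores and liveness in round $t$ are $\mathcal F_t$-measurable.

The variable $x_t(j,\ell)$ lies in $[0,1/q_\ell]$. It has conditional mean $\rho_j(t)$ and conditional second moment at most $1/q_\ell$. We use $e^z\le1+z+z^2$ for $|z|\le1$. Together with (1), this gives
$$\mathbb E\big[e^{v\,x_t(j,\ell)}\mid\mathcal F_t\big]\le\exp\big(v\rho_j(t)+v^2/q_\ell\big)\qquad\text{for }|v|\le\eta. \tag{8}$$

**Event 1.** For all $j$, $\ell$ and $t\le T$, the window $I=I_\ell(t)$ satisfies $|X_j(I,t)-G_j(s_I,t)|\le d$.

Take $v=\pm\eta/2$ in (8). Then $|I|v^2/q_\ell=\lambda/4$ and $|v|d=\lambda/2$. By Markov's inequality and a union bound, Event 1 fails with probability at most $2k\Lambda Te^{-\lambda/4}\le2T^{-3}$.

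For the next event, define the following sums over the candidates of round $t$:
$$W_t=\sum_{(j,I)}e^{\eta y_t(j,I)},\qquad f_t=\frac1{W_t}\sum_{(j,I)}e^{\eta y_t(j,I)}\,r_j(t),$$
$$W_t^+=\sum_{(j,I)}\exp\Big(\eta\big[y_t(j,I)+b_jx_t(j,\ell)-2^{-\ell}\big]\Big),$$
where $\ell$ is the level of $I$. Apply (8) with $v=\eta b_j$, noting that $v^2/q_\ell\le\eta2^{-\ell}$. This yields
$$\mathbb E[W_t^+/W_t\mid\mathcal F_t]\le\frac1{W_t}\sum_{(j,I)}e^{\eta y_t(j,I)}e^{\eta r_j(t)}\le\exp(\eta f_t+\eta^2).$$

**Event 2.** For all $0\le s<t\le T$,
$$\sum_{u=s+1}^t\ln(W_u^+/W_u)\le\eta\sum_{u=s+1}^tf_u+\eta^2(t-s)+\lambda .$$

By Markov's inequality, this fails with probability at most $T^2e^{-\lambda}$.

**Event 3.** Let $m_u=\mathbb E[r_{a_u}(u)\mid\mathcal F_u]$. For all $0\le s<t\le T$,
$$\sum_{u=s+1}^t\big(m_u-r_{a_u}(u)\big)\le\sqrt{(t-s)\lambda}.$$

By the Azuma–Hoeffding inequality, this fails with probability at most $T^2e^{-\lambda}$.

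The three events hold together with probability at least $1-1/T$. We assume them from now on.

### C.3 Accuracy of the estimates

Fix $t\le T$, and let $G$ be the true click total of arm $j$ over the rounds of $I$ up to $t$. We claim that
$$G-2d\le Y_j(I,t)\le G,\qquad U_j(I,t)=X_j(I,t)+d. \tag{9}$$

At level 0 the bounds on $Y$ hold because $G\le d$. At higher levels, induction gives $\hat Y\in[G-4d,G]$, and Event 1 gives $X_j(I,t)-d\in[G-2d,G]$. So (2) lies in $[G-2d,G]$. Finally, $X_j(I,t)+d\in[G,G+2d]$, so the clipping in $U$ is inactive.

Let $s'\le t'\le T$ be grid times in $[s_E,e_E)$ for an epoch $E$. The interval $(s',t']$ splits into at most $2L$ windows, at most two of each level below $L$. Append these windows, all labelled $i$, to an optimal partition for $Q(s')$. By Fact 2 and (9),
$$Q(t')-Q(s')\ge b_iG_i(s',t')-10dL\qquad\text{for every arm }i. \tag{10}$$

In the next two subsections we consider an interval $(s,t]$ inside one epoch. The bounds there are trivial if $t-s<d$, so assume $t-s\ge d$. Let $s'$ be the first grid time at or after $s$, and let $t'$ be the last grid time strictly before $t$. Then $s'\le t'$, and passing to $(s',t']$ removes at most $2d$ rounds.

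### C.4 Regret of the race

We show that
$$\sum_{u=s+1}^t\big(r_i(u)-f_u\big)\le17d\Lambda. \tag{11}$$

Let rounds $u$ and $u+1$ lie in the same epoch. By (9), each candidate present in both rounds contributes the same amount to $W_{u+1}$ as to $W_u^+$.

New candidates appear only when $u$ is a grid time, and each has score at most $Q(u)+d$. Let $J$, with label $j$, be the last window of an optimal partition for $Q(u)$. By Fact 2,
$$Q(u)\le Q(s_J)+b_jY_j(J)-3d .$$
By (9), the exponent of $(j,J)$ in $W_u^+$, divided by $\eta$, equals
$$Q(s_J)+b_j\big(X_j(J,u)+d\big)-d\ \ge\ Q(s_J)+b_jY_j(J)-d\ \ge\ Q(u)+2d .$$
Each new candidate therefore has weight at most $e^{-\eta d}W_u^+=e^{-\lambda}W_u^+$. Hence
$$W_{u+1}\le(1+k\Lambda e^{-\lambda})W_u^+ .$$

Take logarithms and sum over $u\in(s',t']$. Use Event 2, together with $Tk\Lambda e^{-\lambda}\le1$, $\eta B\le d$ and $(\lambda+1)/\eta\le2d$. This gives
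$$\eta^{-1}\big(\ln W_{t'+1}-\ln W_{s'+1}\big)\le\sum_{u=s'+1}^{t'}f_u+3d .$$

A level-0 candidate in round $t'+1$ has score at least $Q(t')$, so $\eta^{-1}\ln W_{t'+1}\ge Q(t')$. By (6) and $\ln(k\Lambda)\le\lambda$,
$$\eta^{-1}\ln W_{s'+1}\le Q(s')+4d\Lambda+3dL+d\le Q(s')+7d\Lambda .$$
Combining these bounds with (10), the left side of (11) is at most $10dL+7d\Lambda+3d+2d\le17d\Lambda$.

### C.5 Regret of a live arm

Suppose that $(s,t]\subseteq I$ and that $(j,I)$ is live in round $t$. We show that
$$\sum_{u=s+1}^t\big(r_i(u)-r_j(u)\big)\le29d\Lambda. \tag{12}$$

Liveness gives $\Delta_j(I,t')\le14d\Lambda$. By (5) and (9),
$$Q(t')-Q(s_I)\le14d\Lambda+b_jG_j(s_I,t'),$$
$$Q(s')-Q(s_I)\ge b_jG_j(s_I,s')-5dL .$$
Subtract the second inequality from the first and apply (10). The left side of (12) is then at most $14d\Lambda+15dL+2d\le29d\Lambda$.

### C.6 Summation

Some $E_{u,c}$ is clipped in round $u$ with probability at most $2k\Lambda e^{-\lambda}\le1/T$. The unclipped race selects $c$ with probability $e^{\eta y_u(c)}/W_u$, independently of $(D_u,N_u)$. Therefore
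$$m_u\ge\sum_{j,\ell}\frac{\pi_\ell}{k}\,h_u(j,\ell)-\frac1T,$$
where $h_u(j,\ell)=r_j(u)$ if $(j,I_\ell(u))$ is live, and $h_u(j,\ell)=f_u$ otherwise.

Now take any interval $(s,t]\subseteq(0,T]$, of length $n$, and fix $(j,\ell)$. The interval meets at most $n/(2^\ell d)+2$ windows of level $\ell$. Within each window, the live rounds form a prefix and the dominated rounds form a suffix. Apply (12) to the prefix and (11) to the suffix. Each window then contributes at most $46d\Lambda$ to $\sum_u\big(r_i(u)-h_u(j,\ell)\big)$.

Since $\sum_\ell\pi_\ell=1$ and $\pi_\ell/(2^\ell d)\le1/B$,
$$\sum_{u=s+1}^t\big(r_i(u)-m_u\big)\le46d\Lambda\Big(2+\frac{\Lambda n}{B}\Big)+1 .$$

By (1), Event 3 adds at most
$$\sqrt{n\lambda}\le\frac{d+n\eta}{2}\le\frac d2\Big(1+\frac nB\Big).$$
The total is at most $47d\Lambda(2+\Lambda n/B)$. By (1) again, $d\le2\lambda\sqrt{kH}$ and $\Lambda/B\le1/H$, which gives the interval bound.

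For $H=T/S$, sum this bound over the at most $S$ pieces of any $\sigma\in\Sigma_S$. The result is at most
$$94\lambda\Lambda\sqrt{kT/S}\,(2S+S)=282\lambda\Lambda\sqrt{SkT}.$$
∎

## D. Proof of Theorem 4

All quantities below are those of Policy 1. We show by induction that at the start of round $t$, Policy 2 has correctly determined:

(a) $V(J)$ for every completed window $J$;

(b) the set of live candidates;

(c) for every live $(j,I)$, the readings $X_j(J,u)$ for all windows $J\subseteq I$ and all $u<t$.

These are immediate for $t=1$. Assume them for round $t$.

*The same arm is shown.* Items (a) and (c) determine the scores of the live candidates. The race maximizes $y_t(c)-\eta^{-1}\ln\bar E_{t,c}$, and $|\eta^{-1}\ln\bar E_{t,c}|\le d$. By Lemma 2(ii), a dominated candidate cannot win. Restricting the race to live candidates therefore does not change the winner. By (b), the exploration decision also agrees.

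*The readings are observed.* Let $(j,I)$ be live and of level $\ell$. A reading $X_j(J,\cdot)$ with $J\subseteq I$ can change in round $t$ only if $D_t=j$ and $N_t\le\ell$. In that case $(j,I_{N_t}(t))$ is live by Lemma 2(i). So arm $j$ is shown and $\rho_j(t)$ is observed. Candidates that begin in round $t+1$ have zero readings. This preserves (c).

*The values are correct.* Let $I$ end at $t$. If $(j,I)$ is dominated in round $t$, then $b_jY_j(I)<V(I)$ by Lemma 2(ii), so omitting $j$ from (3) does not change $V(I)$. For the other arms, $Y_j(I)$ is known. Working upward from level 0 preserves (a).

*Liveness is correct.* Dominated candidates stay dominated until their window ends, and new candidates are live. If $t$ is a grid time, the deficit $\Delta_j(I,t)$ of each continuing live candidate is determined by the updated (a) and (c). This preserves (b). ∎

## E. Proof of Corollary 5

The payment scheme is the self-resampling scheme of Babaioff et al. (2015). We verify it for completeness.

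Let $\mu=1/(kT)$. Independently for each bidder $i$, set $\chi_i=1$ with probability $1-\mu$. Otherwise set $\chi_i=\xi_i^{1/(1-\mu)}$, with $\xi_i$ uniform on $(0,1)$. Run Policy 2 with $H=T/S$ on the bids $\chi_ib_i$. Charge bidder $i$ the amount $b_i$ per click if $\chi_i=1$, and $b_i(1-1/\mu)$ per click otherwise.

Fix the table and the other bidders' reports. Let $c(x)$ be bidder $i$'s expected number of clicks when the policy receives the bid $x$ from her. This function is bounded, and it is nondecreasing by Theorem 4. For a report $b>0$, define
$$\hat c(b)=\mathbb E\,c\big(b\,\xi_i^{1/(1-\mu)}\big)=(1-\mu)\,b^{\mu-1}\int_0^bx^{-\mu}c(x)\,dx .$$
Her expected number of clicks is $\bar c(b)=(1-\mu)c(b)+\mu\hat c(b)$, which is nondecreasing in $b$.

The function $b\,\hat c(b)$ is absolutely continuous, tends to $0$ as $b\to0$, and has derivative $\bar c(b)$ almost everywhere. Her expected payment is therefore
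$$b\,\bar c(b)-b\,\hat c(b)=b\,\bar c(b)-\int_0^b\bar c(x)\,dx .$$
With value $v$, her expected utility is $(v-b)\bar c(b)+\int_0^b\bar c(x)\,dx$. This formula also holds for $b=0$. Since $\bar c$ is nondecreasing, the utility is maximized at $b=v$, which proves (i).

A truthful bidder gains either $0$ or $v/\mu$ per click, which proves (ii).

Finally, some bid is resampled with prob
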